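# Node-Weighted Steiner Networks via Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Node-Weighted Steiner Network problem we seek a subgraph of minimum weight that meets given edge-connectivity requirements between terminals, in an undirected graph with nonnegative node-weights. Nutov [*SIAM J. Comput.*, 39 (2010), pp. 3001–3022] obtained ratio $6r_{\max}H(|U|)$, where $U$ is the set of terminals, $r_{\max}$ is the largest requirement, and $H(n)$ is the $n$th harmonic number. His proof rests on a decomposition theorem for edge-covers of uncrossable set-families. We give a short, self-contained proof that replaces the decomposition by a charging argument along paths, and that yields ratio $2r_{\max}H(|U|)$. More generally, we obtain ratio $2H(\nu)$ for the minimum node-weight edge-cover of an uncrossable family with $\nu$ minimal members, provided that the minimal members left uncovered by any edge-set can be computed in polynomial time.

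**Key words.** Steiner networks, node-weights, uncrossable families, spiders, approximation algorithms

**AMS subject classifications.** 68W25, 05C40, 05C85

## 1. Introduction

### 1.1. Problem definition and previous work

Network design is usually harder when the weights are on the nodes, because one node may serve many connections and is paid for only once. We study the basic edge-connectivity problem in this model. Input graphs are undirected and may have parallel edges, weights are nonnegative, and instances are assumed feasible. Let $\lambda_J(u,v)$ be the largest number of edge-disjoint $uv$-paths in a graph or edge-set $J$.

**Node-Weighted Steiner Network (NWSN).**
*Instance:* A graph $G=(V,E)$, node-weights $w$, terminals $U\subseteq V$, and integer requirements $r(u,v)$ for pairs of terminals.
*Objective:* Among the subgraphs $G'$ that contain $U$ and have $\lambda_{G'}(u,v)\ge r(u,v)$ for all such pairs, find one of least total node-weight.

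Let $r_{\max}\ge1$ be the largest requirement, and let $H(n)=1+1/2+\dots+1/n$, with $H(0)=0$. The edge-weighted problem has a 2-approximation [6], while NWSN generalizes Set-Cover already for $r_{\max}=1$. For that case Klein and Ravi [7] obtained ratio $2H(|U|)$ by repeatedly buying a *spider* of least cost per terminal. Their analysis splits an optimal solution into node-disjoint spiders. Guha and Khuller [4] later lowered the constant.

Nutov [9] obtained ratio $6r_{\max}H(|U|)$ for arbitrary requirements. He extended the Klein–Ravi decomposition to covers of uncrossable families, and this is the hard part of his proof. It requires a laminar family of witness sets, two preliminary reductions, and a regrouping of the minimal sets according to how certain supersets overlap. The approach was extended to biset families in [10]; see [3] for a correction to the analysis there.

A second line of work bounds the cost of the best spider by LP duality. This was done for Steiner trees by Guha, Moss, Naor, and Schieber [5], and for Steiner forests by Bateni, Hajiaghayi, and Liaghat [1], who grow disks of equal radius around the terminals. A recent rounding algorithm for these 0,1 cases appears in [8]. For higher connectivity, Chekuri, Ene, and Vakilian [2, 12] and Fukunaga [3] construct a spider together with a dual solution by a primal-dual algorithm. Their bounds are relative to an LP and extend to prize-collecting problems, which we do not consider.

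### 1.2. Our results

We give a short proof of the main theorem of [9], with 2 in place of 6.

**Theorem 1.1.** *NWSN can be approximated within $2r_{\max}H(|U|)$ in polynomial time.*

As in [9], this follows from a result on set-families. For an edge-set $I$ on $V$, write $V(I)$ for the set of its end-nodes, and $\deg_I(X)$ for the number of its edges with exactly one end in $X$. For $S\subseteq V$, write $E(S)$ for the set of edges of $E$ with both ends in $S$, and let $w(S)=\sum_{v\in S}w(v)$.

**Definition 1.1.** Let $\mathcal F$ be a family of nonempty subsets of $V$.

- $\mathcal F$ is *uncrossable* if for all $X,Y\in\mathcal F$, both of $X\cap Y,\,X\cup Y$ or both of $X-Y,\,Y-X$ are in $\mathcal F$.
- An edge-set $I$ *covers* a set $X$ if $\deg_I(X)\geq 1$, and covers $\mathcal F$ if it covers every member. The members not covered by $I$ form the *residual family* $\mathcal F_I$.
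- The inclusion-minimal members of $\mathcal F$ are its *min-cores*. We denote their set by $\mathcal C(\mathcal F)$ and their number by $\nu(\mathcal F)$.

**Node-Weighted Set-Family Cover (NWSFC).**
*Instance:* A graph $(V,E)$, node-weights $w$, and a family $\mathcal F$ covered by $E$.
*Objective:* Find $I\subseteq E$ that covers $\mathcal F$ and minimizes $w(V(I))$.

The family need not be listed explicitly. We access it only through the first of the two assumptions made in [9].

*Assumption 1.* Given any edge-set $I$ on $V$, one can list $\mathcal C(\mathcal F_I)$ in polynomial time.

**Theorem 1.2.** *Under Assumption 1, NWSFC with uncrossable $\mathcal F$ can be approximated within $2H(\nu(\mathcal F))$ in polynomial time.*

This implies [9, Theorem 1.4], which has ratio $3\alpha H(\nu(\mathcal F))$, where $1\le\alpha\le2$ is the ratio of an additional subroutine assumed there. We do not reprove the decomposition theorem of [9], since our proof does not need it.

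The idea is as follows. For each min-core we define a digraph in which every feasible solution contains a path "escaping" from that min-core. Let $\theta$ be the least cost per leg of a spider. Each min-core walks along its path and pays for the nodes it meets until it has spent $\theta$. No node is overpaid, since otherwise the walks reaching it would form a spider of cost less than $\theta$ per leg. Hence the optimum is at least $\nu(\mathcal F)\,\theta$. The paths may intersect in any way, so the proof needs no laminar family, pruning step, or linear program.

Several ingredients are borrowed. The greedy scheme is that of [7], and its use with min-cores is from [9]. Spending the same amount from every min-core is a path version of the disks of [1]; see also [5, 2, 3]. Describing a family closed under union and intersection by a digraph is classical [11, Chapter 49], and shortest paths are used for a single terminal pair in [9, Proposition 6.2]. Fact 2.1 and section 4 are standard [13, 9], and we include their proofs. Our contribution is to show that paths in these digraphs can serve as spider legs for any uncrossable family, and that the charging argument then suffices.

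Section 2 proves the bound on spiders. Sections 3 and 4 derive Theorems 1.2 and 1.1, respectively.

## 2. Spiders for uncrossable families

Throughout this section, $\mathcal F$ is a nonempty uncrossable family.

### 2.1. Escaping paths

For a min-core $C$, let $\mathcal F(C)$ consist of the members of $\mathcal F$ that contain $C$ and no other min-core. Note that $C\in\mathcal F(C)$, and that every member of $\mathcal F$ contains at least one min-core.

**Fact 2.1.** *Let $C$ be a min-core of $\mathcal F$.*

(i) *$\mathcal F_I$ is uncrossable for every edge-set $I$.*

(ii) *Every $X\in\mathcal F$ contains $C$ or is disjoint from $C$. In particular, the min-cores are pairwise disjoint.*

(iii) *If $C\subseteq X\in\mathcal F$ and $Y\in\mathcal F(C)$, then $X\cap Y\in\mathcal F(C)$. If moreover $X\in\mathcal F(C)$, then $X\cup Y\in\mathcal F(C)$.*

*Proof.* (i) An edge that covers neither $X$ nor $Y$ covers none of $X\cap Y$, $X\cup Y$, $X-Y$, $Y-X$.

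(ii) One of $C\cap X$ and $C-X$ is in $\mathcal F$, and by minimality it equals $C$.

(iii) The set $Y-X$ contains no min-core, so it is not in $\mathcal F$. Hence $X\cap Y,\,X\cup Y\in\mathcal F$. Both sets contain $C$, and by (ii) the other min-cores are disjoint from all members of $\mathcal F(C)$. ∎

Let $M_C$ be the union of the members of $\mathcal F(C)$. For $u\in M_C$, let $N_C(u)$ be the intersection of those that contain $u$. By Fact 2.1(iii) we have $N_C(u)\in\mathcal F(C)$, and

$$N_C(u)\subseteq X\quad\text{whenever}\quad C\cup\{u\}\subseteq X\in\mathcal F. \tag{1}$$

Indeed, $X\cap N_C(u)$ is a member of $\mathcal F(C)$ that contains $u$.

**Definition 2.1.** The digraph $D_C$ on $V$ has an arc from $u$ to $v\neq u$ if $u\in M_C$ and, in addition, $uv\in E$ or $v\in N_C(u)$. A *$C$-path* is a directed path in $D_C$ that starts in $C$; it may consist of a single node. It is *escaping* if its last node is outside $M_C$.

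We use the same letter for a path and for its node-set.

**Lemma 2.2.** *Let $C$ be a min-core.*

(i) *If $P$ is a $C$-path, $C\subseteq X\in\mathcal F$, and $E(P)$ does not cover $X$, then $P\subseteq X$.*

(ii) *If $Q\subseteq V$ and $E(Q)$ covers $\mathcal F$, then $Q$ contains an escaping $C$-path.*

*Proof.* (i) The first node of $P$ is in $X$. Let $uv$ be an arc of $P$ with $u\in X$. If $uv\in E$, then $v\in X$, because $E(P)$ does not cover $X$. Otherwise $v\in N_C(u)$, and $v\in X$ by (1).

(ii) Let $R$ be the set of nodes reachable from $C\cap Q$ in the subgraph of $D_C$ induced by $Q$. Suppose that $R\subseteq M_C$, and put
$$X=C\cup\bigcup_{u\in R}N_C(u).$$
Then $X\in\mathcal F$ by Fact 2.1(iii), and $X\cap Q=R$ by the definition of the arcs. Some edge $uv\in E(Q)$ has $u\in X$ and $v\notin X$. Then $u\in R\subseteq M_C$, so $uv$ is an arc of $D_C$. This gives $v\in R\subseteq X$, a contradiction. ∎

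### 2.2. A spider of low density

**Definition 2.2.** A *spider* consists of a node $s$, called its *center*, a nonempty set $\mathcal A$ of min-cores, and for each $C\in\mathcal A$ a $C$-path $P_C$ ending at $s$, called a *leg*. If there is only one leg, it must be escaping. The *cost* of the spider is
$$w(s)+\sum_{C\in\mathcal A}w(P_C-\{s\}),$$
and its *density* is its cost divided by $|\mathcal A|$.

Legs may overlap. The weight of their union is at most the cost of the spider.

**Lemma 2.3.** *If $E(Q)$ covers $\mathcal F$, then some spider has density at most $w(Q)/\nu(\mathcal F)$.*

*Proof.* By Lemma 2.2(ii), for each min-core $C$ we can fix an escaping $C$-path $P_C\subseteq Q$. Let $\theta$ be the minimum density of a spider. Each $P_C$ is itself a spider, so $w(P_C)\ge\theta$.

For $v\in P_C$, let $d_C(v)$ be the total weight of the nodes that precede $v$ on $P_C$. Let $C$ pay to $v$ the amount
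$$y_C(v)=\min\bigl\{w(v),\ \max\{\theta-d_C(v),\,0\}\bigr\},$$
and let $y_C(v)=0$ for $v\notin P_C$. Thus $C$ pays the weights of the nodes of $P_C$ in order, until a budget of $\theta$ runs out. As $w(P_C)\ge\theta$, it pays exactly $\theta$ in total.

We claim that each node $v$ receives at most $w(v)$. Let $\mathcal A=\{C:y_C(v)>0\}$. The claim is clear if $|\mathcal A|\le1$. Otherwise, the initial segments up to $v$ of the paths $P_C$, $C\in\mathcal A$, form a spider with center $v$. Its density is at least $\theta$, that is, $w(v)+\sum_{C\in\mathcal A}d_C(v)\ge\theta|\mathcal A|$. Therefore
$$\sum_{C\in\mathcal A}y_C(v)\le\sum_{C\in\mathcal A}\bigl(\theta-d_C(v)\bigr)\le w(v).$$
All payments go to nodes of $Q$, so $\nu(\mathcal F)\,\theta\le w(Q)$. ∎

## 3. The greedy algorithm (proof of Theorem 1.2)

We show that buying a spider reduces the number of min-cores, and that the best spider is easy to find.

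**Lemma 3.1.** *Let $S$ be the union of the legs of a spider with $j$ legs. Then*
$$\nu(\mathcal F)-\nu(\mathcal F_{E(S)})\ge\max\{j-1,\,1\}\ge j/2.$$

*Proof.* Let $s$ and $\mathcal A$ be as in Definition 2.2. By Fact 2.1, the min-cores of $\mathcal F_{E(S)}$ are pairwise disjoint. So at most $\nu(\mathcal F)-j$ of them contain a member of $\mathcal C(\mathcal F)-\mathcal A$.

Let $X$ be any of the remaining ones. Since $X\in\mathcal F$, it contains some $C\in\mathcal A$, and then $s\in X$ by Lemma 2.2(i). By disjointness, there is at most one such $X$. If $\mathcal A=\{C\}$ there is none, since we would have $X\in\mathcal F(C)$ and hence $s\in M_C$, whereas the leg is escaping. ∎

*Remark.* A leg in [9] must cover only the members of $\mathcal F(C)$ that avoid $s$, and the corresponding bound there is $j/3$. By Lemma 2.2(i), our legs cover every member of $\mathcal F$ that contains $C$ and avoids $s$. This accounts for the better bound.

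**Lemma 3.2.** *Under Assumption 1, a spider of minimum density can be found in polynomial time.*

*Proof.* We first construct each $D_C$, using a test edge as in [9, Lemma 3.5]. Fix $c\in C$. Given $u\in V$, let $I=\{cu\}$, or $I=\emptyset$ if $u=c$. The members of $\mathcal F(C)$ not covered by $I$ are exactly those that contain $u$. Also, any member of $\mathcal F$ contained in a member of $\mathcal F(C)$ is itself in $\mathcal F(C)$.

Consequently, if $u\in M_C$, then $N_C(u)$ is the unique min-core of $\mathcal F_I$ that belongs to $\mathcal F(C)$. If $u\notin M_C$, there is no such min-core. Comparing the lists $\mathcal C(\mathcal F_I)$ and $\mathcal C(\mathcal F)$ therefore determines $M_C$, the sets $N_C(u)$, and $D_C$.

Next, for every $C$ and $s$, compute a minimum node-weight $C$-path ending at $s$, if there is one. This is a shortest-path problem. For $j\ge2$, the cheapest spider with center $s$ and $j$ legs consists of the $j$ lightest of the paths computed for $s$. For $j=1$, it is the lightest escaping one. Try all $s$ and $j$. ∎

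The algorithm starts with $I=\emptyset$ and repeats the following step while $\mathcal F_I\ne\emptyset$:

> Find a spider of minimum density for the family $\mathcal F_I$, and add $E(S)$ to $I$, where $S$ is the union of its legs.

Each $\mathcal F_I$ is uncrossable, and it satisfies Assumption 1 because $(\mathcal F_I)_{I'}=\mathcal F_{I\cup I'}$. So the lemmas apply in every step. By Lemma 3.1 there are at most $\nu(\mathcal F)\le|V|$ steps, and by Lemma 3.2 each takes polynomial time.

Let $Q$ be the set of end-nodes of an optimal solution. Then $w(Q)=\mathsf{opt}$, and $E(Q)$ covers every residual family. Suppose that step $i$ buys a spider with $j_i$ legs and node-set $S_i$, and reduces the number of min-cores from $\nu_{i-1}$ to $\nu_i$. Lemmas 2.3 and 3.1 give
$$w(S_i)\le \frac{j_i}{\nu_{i-1}}\,\mathsf{opt}\le 2\,\frac{\nu_{i-1}-\nu_i}{\nu_{i-1}}\,\mathsf{opt}\le2\bigl(H(\nu_{i-1})-H(\nu_i)\bigr)\,\mathsf{opt}. \tag{2}$$
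The final edge-set $I$ covers $\mathcal F$, and $V(I)\subseteq\bigcup_iS_i$. Summing (2) over all steps gives $w(V(I))\le2H(\nu(\mathcal F))\,\mathsf{opt}$. This proves Theorem 1.2. ∎

*Remark.* If $\nu(\mathcal F)=1$, there is one step, with one leg, and the first inequality of (2) shows that the output is optimal. In particular, under Assumption 1, NWSFC is solvable in polynomial time for families closed under union and intersection. This case is raised as a question in [9, section 7].

## 4. Application to NWSN (proof of Theorem 1.1)

Every solution contains $U$, so we may set the weights of the terminals to zero. Adding $w(U)$ back to both our solution and the optimum does not increase the ratio.

Following [13], we work in stages $k=1,\dots,r_{\max}$. Feasibility implies $r_{\max}\le|E|$. Stage $k$ begins with an edge-set $J\subseteq E$, initially empty, such that
$$\lambda_J(u,v)\ge\min\{r(u,v),\,k-1\}\quad\text{for all terminal pairs } u,v. \tag{3}$$
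Call $X\subseteq V$ *separating* if $r(u,v)\ge k$ for some terminals $u\in X$ and $v\notin X$. By (3), every separating set has $\deg_J(X)\ge k-1$. Let
$$\mathcal F=\{X\subseteq V: X\text{ is separating and }\deg_J(X)=k-1\}.$$
By Menger's theorem, if $I\subseteq E-J$ covers $\mathcal F$, then $J\cup I$ satisfies (3) for stage $k+1$.

**Lemma 4.1.** *The family $\mathcal F$ is uncrossable, satisfies Assumption 1, and has $\nu(\mathcal F)\le|U|$.*

*Proof.* Let $X,Y\in\mathcal F$, and arrange the four sets
$$X\cap Y,\quad X-Y,\quad V-(X\cup Y),\quad Y-X$$
in a cycle, in this order. The unions of two consecutive sets are $X$, $V-Y$, $V-X$, and $Y$, and all of these are separating. Hence, of any two consecutive sets, at least one is separating. It follows that two opposite sets are separating.

Thus $X\cap Y$ and $X\cup Y$ are both separating, or $X-Y$ and $Y-X$ are. In either case the two sets have degree at least $k-1$ each. By the standard cut inequalities, their degrees sum to at most $\deg_J(X)+\deg_J(Y)=2(k-1)$. So both are in $\mathcal F$.

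Now let $I$ be any edge-set on $V$, and let $J'$ be the disjoint union of $J$ and $I$. Then $\mathcal F_I$ consists of the separating sets $X$ with $\deg_{J'}(X)=k-1$. Consider each ordered pair $(u,v)$ with $r(u,v)\ge k$ and $\lambda_{J'}(u,v)=k-1$. One maximum-flow computation finds the unique smallest set $X_{uv}$ of degree $k-1$ in $J'$ that contains $u$ and not $v$. Every $X_{uv}$ is in $\mathcal F_I$, and every member of $\mathcal F_I$ contains some $X_{uv}$. So $\mathcal C(\mathcal F_I)$ consists of the inclusion-minimal sets among the $X_{uv}$.

Finally, the min-cores of $\mathcal F$ are disjoint and each contains a terminal, so $\nu(\mathcal F)\le|U|$. ∎

An optimal solution to NWSN has at least $k$ edges across each $X\in\mathcal F$, while $J$ has only $k-1$. Its edges outside $J$ therefore cover $\mathcal F$, and their end-nodes weigh at most $\mathsf{opt}$. Applying Theorem 1.2 to $\mathcal F$ and the graph $(V,E-J)$, we obtain a cover $I$ with $w(V(I))\le2H(|U|)\,\mathsf{opt}$, which we add to $J$.

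After stage $r_{\max}$, the subgraph $(U\cup V(J),J)$ meets all requirements and has weight at most $2r_{\max}H(|U|)\,\mathsf{opt}$. This proves Theorem 1.1. ∎

## 5. Open problems

The proof leaves two questions.

- For $r_{\max}=1$, larger structures than spiders give a constant below 2 [4]. Can they be combined with the digraphs $D_C$ to improve Theorem 1.2?
- Lemma 3.1 relies on the disjointness of min-cores. For biset families, minimal members may share boundary nodes, and known analyses need additional arguments [3, 12]. Is there an equally short proof in that setting?
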